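\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{natbib}

\def\Rset{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\newcommand{\mat}[1]{{\mathbf #1}}
\newcommand{\K}{\mat{K}}
\newcommand{\Id}{\mat{I}}
\newcommand{\bS}{\mat{S}}
\newcommand{\bE}{\mat{E}}
\newcommand{\bP}{\mat{P}}
\renewcommand{\L}{\mat{L}}
\renewcommand{\u}{\mat{u}}
\renewcommand{\v}{\mat{v}}
\newcommand{\e}{\mat{e}}
\newcommand{\q}{\mat{q}}
\newcommand{\w}{\mat{w}}
\newcommand{\x}{\mat{x}}
\newcommand{\z}{\mat{z}}
\newcommand{\0}{\mat{0}}
\newcommand{\bbeta}{{\boldsymbol \beta}}
\newcommand{\bdelta}{{\boldsymbol \delta}}
\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\h}{\widehat}

\title{Log-Determinant Mistake Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
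We give a deterministic polynomial-time variant of the Perceptron for
which the trace in the mistake bound of Mohri and Rostamizadeh can be
replaced by a log-determinant. The new bound holds on non-separable
data, for all comparators and all their admissible losses at once, with
no tuning. We also prove lower bounds, and determine the optimal excess
of mistakes over the hinge loss, up to a universal constant, as a
function of the loss, the margin and the dimension.
\end{abstract}

\section{Introduction}

An on-line classifier receives instances
$\x_1, \ldots, \x_T \in \Rset^N$ one by one, and predicts each label
$y_t \in \{-1, +1\}$ before seeing it. Throughout, $I$ is the set of
rounds at which it errs, $M = |I|$, and
$\K = [\x_s \cdot \x_t]_{s, t \in I}$. For the Perceptron of
\citet{Rosenblatt58}, the main theorem of \citet{MR13} states that
\begin{equation}
\label{eq:mr}
M \leq L + \frac{\sqrt{\Tr \K}}{\rho},
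\quad \text{where } \
L = \frac{1}{\phi(0)} \sum_{t \in I} \phi(y_t \u \cdot \x_t), \quad
\rho = \frac{\phi(0)}{\gamma},
\end{equation}
for every $\|\u\| \leq 1$ and every non-negative convex
$\gamma$-Lipschitz loss $\phi$ with $\phi(0) > 0$. If
$\|\x_t\| \leq r$, then $M - L$ is at most
$(r/\rho)\sqrt{L} + r^2/\rho^2$. Related bounds were given by
\citet{FS99} and \citet{Gentile03} for the hinge loss, and by
\citet{BOZ17} for its powers.

Two lines of work improve on \eqref{eq:mr} for some data. The
second-order Perceptron \citep{CCG05} and its successors, such as that
of \citet{OC10}, exploit the spectrum of $\K$ through
\begin{equation*}
\Lambda(\lambda) = \log\det(\Id + \K/\lambda), \qquad \lambda > 0,
\end{equation*}
but their bounds remain polynomial in $r/\rho$, even in a fixed
dimension. A logarithmic dependence on $r/\rho$ is achieved by
cutting-plane methods for separable data \citep{MT94,GNT04}, and by the
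exponential weights algorithm of \citet{QRZ24} for the hinge loss. The
latter has parameters to tune, is implemented by sampling, and has a
complexity term $N \log(Tr/\rho)$ that grows with both the horizon and
the ambient dimension.

We introduce the \emph{volumetric Perceptron}
(Figure~\ref{fig:alg}). It is deterministic, runs in polynomial time,
and knows none of $\phi$, $\rho$, $L$, $r$ or $T$. For any fixed
$\eps \in (0, 1]$, our main result, Theorem~\ref{th:l1}, implies that
under the hypotheses of \eqref{eq:mr}
\begin{equation}
\label{eq:intro}
M \leq L + \min\bigg\{ \frac{\sqrt{(1 + \eps)\Tr \K}}{\rho},\
c \sqrt{2 M \Lambda(\rho^2 M)} \bigg\},
\end{equation}
where, here and below, $c = 33 + 6\sqrt{\log_2(1/\eps)}$. We have made
no attempt to optimize this constant. The quantity $M\Lambda(\rho^2 M)$
is never larger than $\Tr \K/\rho^2$. Moreover, if $\|\x_t\| \leq r$,
then
\begin{equation}
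\label{eq:d}
\Lambda(\rho^2 M) \leq d,
\qquad \text{where } \
d = N \log\Big(1 + \frac{r^2}{\rho^2 N}\Big) \leq \frac{r^2}{\rho^2}.
\end{equation}
Thus $M \leq L + O(\sqrt{Ld} + d)$. We show that for the hinge loss,
$N \geq 3$ and $r \geq \rho$, the best possible number of mistakes is
$L + \Theta(\sqrt{Ld} + d)$ for deterministic algorithms and
$L/2 + \Theta(\sqrt{Ld} + d)$ for randomized ones. The log-determinant
term is also optimal for each prescribed spectrum, apart from the
contribution of the two largest eigenvalues.

These guarantees concern a new algorithm, and this cannot be avoided.
Any deterministic algorithm satisfying \eqref{eq:mr} exactly, the
Perceptron included, can be forced to make $\Omega(r^2/\rho^2)$
mistakes on separable data in $\Rset^3$ (Proposition~\ref{prop:eps}).

\begin{figure}[t]
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\textsc{VolumetricPerceptron}$(\eps)$\\
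\> $Z \gets$ empty sequence\\
\> \textbf{for} $t \gets 1$ \textbf{to} $T$ \textbf{do}\\
\>\> \textsc{Receive}$(\x_t)$\\
\>\> \textbf{if} $\x_t = \0$ \textbf{then} $\h y_t \gets +1$
     \textbf{else}
     $\h y_t \gets \sgn\big(\Phi(Z, \x_t) - \Phi(Z, -\x_t)\big)$\\
\>\> \textsc{Receive}$(y_t)$\\
\>\> \textbf{if} $\h y_t \neq y_t$ and $\x_t \neq \0$ \textbf{then}
     append $y_t \x_t$ to $Z$
\end{tabbing}
\caption{The volumetric Perceptron, with $\Phi$ defined in
\eqref{eq:Phi} and ties broken arbitrarily. Setting $\eps = 0$ gives
the usual Perceptron.}
\label{fig:alg}
\end{figure}

\section{Volumetric Perceptron algorithm}

The algorithm is built from a convex program that fits an ellipsoid of
weight vectors to the past mistakes. The program can be viewed as a
soft-margin form of the inscribed ellipsoid of \citet{TKE88}, and its
optimality condition resembles that of \citet{Lewis78}.
Log-determinant regularizers were used for classification by
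\citet{CMP09}. The value of the program plays the role of a Bayesian
mixture, for which log-determinant bounds are known \citep{KSF05}.
\citet{JOG22} similarly replaced a mixture by a volumetric convex
program in portfolio selection.

\subsection{A convex potential}

Let $\Omega = \{(\beta, a) \colon 0 \leq \beta \leq 1,\
0 \leq a \leq \beta(1 - \beta)\}$, and define
\begin{equation*}
\ell(\beta, a; \mu, s) = -(1 - \beta)\mu + as - \frac{\beta^2 + a^2}{2},
\qquad
f(\mu, s) = \max_{(\beta, a) \in \Omega} \ell(\beta, a; \mu, s).
\end{equation*}
The set $\Omega$ is compact and convex, and $\ell$ is strictly concave
in $(\beta, a)$, so the maximizer is unique. Hence $f$ is convex and
differentiable, with gradient $(-(1 - \beta), a)$ at that maximizer. In
particular, $f$ is non-decreasing in $s$. For $s \geq 0$ the maximizer
satisfies $a = \min\{s, \beta(1 - \beta)\} \leq s$. The choice
$(\beta, a) = (1, 0)$ shows that $f \geq -1/2$.

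Set $\kappa = 400$. For a sequence $Z = (\z_1, \ldots, \z_m)$ in
$\Rset^N$, a vector $\v$, and a symmetric positive definite matrix
$\bS$, let
\begin{equation*}
J_Z(\v, \bS) = \sum_{t = 1}^m f(\v \cdot \z_t, \|\bS\z_t\|)
+ \frac{\|\v\|^2}{2}
+ \frac12 \Big[\Tr \bS^2 - \kappa N
- \kappa \log\det \frac{\bS^2}{\kappa}\Big].
\end{equation*}
This function is convex, and its sublevel sets are compact because
$f \geq -1/2$. We can therefore define
\begin{equation*}
G(Z) = \min_{\v, \bS} J_Z(\v, \bS), \qquad W(Z) = e^{-G(Z)/16}.
\end{equation*}
The bracket is non-negative and vanishes at $\bS^2 = \kappa\Id$, so the
empty sequence has $G = 0$ and $W = 1$. We write $(Z, \z)$ for $Z$ with
$\z$ appended. A zero vector contributes nothing to $J_Z$ and has
maximizer $(0, 0)$, so in the proofs of this section all vectors may be
assumed non-zero.

For the next three lemmas, $(\v, \bS)$ is a minimizer of $J_Z$. Put
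$\mu_t = \v \cdot \z_t$, $s_t = \|\bS\z_t\|$ and
$\e_t = \bS\z_t/s_t$. Let $(\beta_t, a_t)$ be the maximizer defining
$f(\mu_t, s_t)$, and let $p_t = a_t s_t$. Differentiating $J_Z$ with
respect to $\v$ and to $\bS^2$ gives
\begin{equation}
\label{eq:stat0}
\v = \sum_t (1 - \beta_t)\z_t, \qquad
\kappa \bS^{-2} = \Id + \sum_t \frac{a_t}{s_t}\, \z_t\z_t^\top.
\end{equation}
Multiplying the second identity by $\bS$ on both sides, we obtain
\begin{equation}
\label{eq:stat}
\sum_t p_t\, \e_t\e_t^\top = \kappa\Id - \bS^2.
\end{equation}

\begin{lemma}
\label{lem:cert}
The vector $\bbeta = (\beta_t) \in [0, 1]^m$ satisfies
\begin{equation*}
\|\bbeta\|^2 + \Big\|\sum_t (1 - \beta_t)\z_t\Big\|^2
\leq \kappa \log\det\Big(\Id + \sum_t \z_t\z_t^\top\Big) - 2G(Z).
\end{equation*}
\end{lemma}
\begin{proof}
In $J_Z$, replace the $t$th copy of $f$ by
$\ell(\beta_t, a_t; \cdot, \cdot)$. The resulting function $\tilde J$
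is convex and has the same value and gradient as $J_Z$ at $(\v, \bS)$.
Its minimum is therefore $G(Z)$. Let
$\mat{B} = \Id + \sum_t \z_t\z_t^\top$ and
$\bS' = \sqrt{\kappa}\,\mat{B}^{-1/2}$. By \eqref{eq:stat0} and the
inequality $as - a^2/2 \leq s^2/2$,
\begin{equation*}
2G(Z) \leq 2\tilde J(\v, \bS')
\leq -\|\v\|^2 - \|\bbeta\|^2 + \Tr(\bS'^2\mat{B}) - \kappa N
+ \kappa\log\det\mat{B}.
\end{equation*}
Since $\Tr(\bS'^2\mat{B}) = \kappa N$, this is the claim. \qed
\end{proof}

The next lemma shows that little is gained by re-optimizing the
ellipsoid after a vector is appended. Its constants do not depend on
the dimension.

\begin{lemma}
\label{lem:insert}
Let $\z \in \Rset^N$, $\mu = \v \cdot \z$ and $s = \|\bS\z\|$. For every
$(\beta, a) \in \Omega$ with $(1 - \beta)s \leq 80$,
\begin{equation*}
G(Z, \z) - G(Z) \geq \ell(\beta, a; \mu, s) - \frac{(1 - \beta)^2 s^2}{64}.
\end{equation*}
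\end{lemma}
\begin{proof}
\emph{Step 1: perturbing the maximizers.} Write $\psi(x) = x(1 - x)$.
For $|g| \leq 1/5$, define
\begin{equation*}
\beta_t(g) = \beta_t + a_t g, \qquad
a_t(g) = a_t \frac{\psi(\beta_t(g))}{\psi(\beta_t)},
\end{equation*}
with $a_t(g) = 0$ if $a_t = 0$. This pair lies in $\Omega$, since
$a_t \leq \psi(\beta_t) \leq \min\{\beta_t, 1 - \beta_t\}$. We claim
that
\begin{equation}
\label{eq:perturb}
|a_t(g) - a_t| \leq 1.1\, a_t |g|, \qquad
\ell(\beta_t(g), a_t(g); \mu_t, s_t) \geq f(\mu_t, s_t) - 1.2\, p_t g^2.
\end{equation}
Both statements are clear if $a_t = 0$. Otherwise
$a_t(g) - a_t = a_t(kg - jg^2)$, where
$k = (1 - 2\beta_t)a_t/\psi(\beta_t) \in [-1, 1]$ and
$j = a_t^2/\psi(\beta_t) \in [0, 1/4]$. This proves the first one. The
difference $\ell(\beta_t(g), a_t(g); \mu_t, s_t) - f(\mu_t, s_t)$ equals
\begin{equation*}
(\mu_t - \beta_t)a_t g - \frac{a_t^2 g^2}{2}
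+ (s_t - a_t)a_t(kg - jg^2) - \frac{(a_t(g) - a_t)^2}{2}.
\end{equation*}
This polynomial has a local maximum at $g = 0$, so its linear term
vanishes. As $a_t \leq s_t$, what remains is at least
$-a_t g^2[1.105\,a_t + (s_t - a_t)/4] \geq -1.2\,p_t g^2$.

\emph{Step 2: growth of $J_Z$.} Take any $(\v', \bS')$, and put
\begin{equation*}
\bdelta = \v' - \v, \qquad
\bP = (\bS^{-1}\bS'^2\bS^{-1})^{1/2}, \qquad \bE = \bP - \Id.
\end{equation*}
We show that for all $h \in [0, 1/5]$,
\begin{equation}
\label{eq:growth}
J_Z(\v', \bS') - G(Z) \geq
\kappa h\big(\|\bS^{-1}\bdelta\| + \|\bE\|_F\big) - 6\kappa h^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Choose $\bxi$ with
$\|\bxi\| = h$ and $\bxi \cdot \bS^{-1}\bdelta = h\|\bS^{-1}\bdelta\|$.
Let $g_t = \e_t \cdot \bxi$ and $E_t = \e_t^\top\bE\e_t$. Since
$\bS'^2 = \bS\bP^2\bS$, we have
$\|\bS'\z_t\| = s_t\|\bP\e_t\| \geq s_t(1 + E_t)$. Bounding $f$ from
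below by $\ell(\beta_t(g_t), a_t(g_t); \cdot, \cdot)$ and using
\eqref{eq:perturb} gives
\begin{multline*}
f(\v' \cdot \z_t, \|\bS'\z_t\|) - f(\mu_t, s_t)\\
\geq -(1 - \beta_t)\,\bdelta \cdot \z_t + p_t E_t
+ a_t g_t\, \bdelta \cdot \z_t - 1.2\,p_t g_t^2 - 1.1\,p_t|g_t E_t|.
\end{multline*}
The other terms of $J_Z$ increase by at least
\begin{equation*}
\v \cdot \bdelta + \tfrac12\|\bdelta\|^2 + \Tr(\bS^2\bE)
- \kappa\log\det\bP.
\end{equation*}
Identity \eqref{eq:stat} yields the four relations
\begin{align*}
\sum_t p_t E_t & = \kappa\Tr\bE - \Tr(\bS^2\bE), &
\sum_t a_t g_t \z_t & = \kappa\bS^{-1}\bxi - \bS\bxi,\\
\sum_t p_t g_t^2 & = \kappa h^2 - \|\bS\bxi\|^2, &
\sum_t p_t E_t^2 & \leq \sum_t p_t\|\bE\e_t\|^2 \leq \kappa\|\bE\|_F^2.
\end{align*}
By the last two and the Cauchy-Schwarz inequality,
$\sum_t p_t|g_t E_t| \leq \kappa h\|\bE\|_F$. We now add all the
contributions. The term $\v \cdot \bdelta$ cancels by \eqref{eq:stat0},
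and $\frac12\|\bdelta\|^2 - \bdelta \cdot \bS\bxi + 1.2\|\bS\bxi\|^2$ is
non-negative. Thus
\begin{equation*}
\frac{J_Z(\v', \bS') - G(Z)}{\kappa} \geq
h\|\bS^{-1}\bdelta\| - 1.2h^2 - 1.1h\|\bE\|_F + \Tr\bE - \log\det\bP.
\end{equation*}
For $x > -1$ and $|\theta| \leq 1/2$, minimizing
$(1 - \theta)x - \log(1 + x)$ over $x$ shows that
\begin{equation*}
x - \log(1 + x) \geq \theta x + \theta + \log(1 - \theta)
\geq \theta x - \theta^2.
\end{equation*}
Apply this to each eigenvalue $x$ of $\bE$, with
$\theta = 2.1hx/\|\bE\|_F$. The result is
$\Tr\bE - \log\det\bP \geq 2.1h\|\bE\|_F - 4.41h^2$, which is also true
when $\bE$ is zero. This proves \eqref{eq:growth}.

\emph{Step 3: the new term.} We have
$|\bdelta \cdot \z| \leq s\|\bS^{-1}\bdelta\|$ and
$\|\bS'\z\| = \|\bP\bS\z\| \geq s(1 - \|\bE\|_F)$. Since
$a \leq 1 - \beta$,
\begin{equation*}
f(\v' \cdot \z, \|\bS'\z\|) \geq \ell(\beta, a; \mu, s)
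- (1 - \beta)s\big(\|\bS^{-1}\bdelta\| + \|\bE\|_F\big).
\end{equation*}
Add \eqref{eq:growth} with $h = (1 - \beta)s/\kappa \leq 1/5$, note that
$6/\kappa \leq 1/64$, and minimize over $(\v', \bS')$. \qed
\end{proof}

It follows that $W$ behaves like a likelihood ratio against uniformly
random labels.

\begin{lemma}
\label{lem:signs}
For every $Z$ and $\x$, we have $W(Z, \x) + W(Z, -\x) \leq 2W(Z)$.
\end{lemma}
\begin{proof}
By symmetry, assume $\mu = \v \cdot \x \geq 0$. Put $s = \|\bS\x\|$,
$\Delta_\pm = G(Z, \pm\x) - G(Z)$ and
$q = -\min\{\Delta_+, \Delta_-\}$. Since $f \geq -1/2$, we have
$q \leq 1/2$. There is nothing to prove if $q \leq 0$, so let $q > 0$.
We first show that
\begin{equation}
\label{eq:drift}
\Delta_+ + \Delta_- \geq q^2/8.
\end{equation}

Suppose that $s \geq 1$. Apply Lemma~\ref{lem:insert} to both signs with
$1 - \beta = \min\{1/2, 4/s\}$ and $a = (1 - \beta)/2$. The terms in
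$\mu$ cancel. For $s \leq 8$, the average of $\Delta_+$ and $\Delta_-$
is at least
$\frac s4 - \frac18 - \frac1{32} - \frac{s^2}{256} \geq \frac1{16}$.
For $s > 8$, it is at least $2 - \frac12 - \frac1{32} - \frac14$. In
both cases \eqref{eq:drift} holds.

Suppose that $s < 1$, and let $\nu = \min\{\mu, 1/4\}$. Apply
Lemma~\ref{lem:insert} with $a = s/8$, taking $\beta_+ = \nu + s/4$ for
$\x$ and $\beta_- = s/4$ for $-\x$. Both pairs lie in $\Omega$, because
$\beta_\pm \in [s/4, 1/2]$. We get
\begin{equation*}
\Delta_\pm \geq \mp(1 - \beta_\pm)\mu - \frac{\beta_\pm^2}{2}
+ \frac{13 s^2}{128}.
\end{equation*}
Thus $\Delta_- \geq 0$. Also $\Delta_+ \geq -\mu$, since
$\beta_+\mu - \beta_+^2/2 \geq \beta_+\nu - \beta_+^2/2 \geq -s^2/32$.
Hence $q \leq \mu$, and so $\nu \geq q/2$. Finally,
\begin{equation*}
\frac{\beta_+^2 + \beta_-^2}{2}
= \frac{\nu^2}{2} + \frac{\nu s}{4} + \frac{s^2}{16}
\leq \frac{3\nu^2}{4} + \frac{s^2}{8},
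\end{equation*}
which gives
$\Delta_+ + \Delta_- \geq \nu\mu - 3\nu^2/4 \geq \nu\mu/4 \geq q^2/8$.

By \eqref{eq:drift}, one of $\Delta_\pm$ equals $-q$ and the other is at
least $q + q^2/8$. With $\tau = q/16 \leq 1/32$, the sum
$e^{-\Delta_+/16} + e^{-\Delta_-/16}$ is therefore at most
\begin{equation*}
e^\tau + e^{-\tau - 2\tau^2} = 2e^{-\tau^2}\cosh(\tau + \tau^2)
\leq 2e^{-\tau^2 + \tau^2(1 + \tau)^2/2} \leq 2,
\end{equation*}
as required. \qed
\end{proof}

\subsection{Combining the scales}

The useful scaling of the data depends on the comparator, which is
unknown. We therefore use a geometric grid of scales, introduced
gradually in the manner of sleeping experts \citep{FSSW97}.

For a sequence $Z = (\z_1, \ldots, \z_m)$ of non-zero vectors, let
$R_j = \sum_{t \leq j}\|\z_t\|^2$ and $\lambda_k = 2^k R_1$ for
$k \in \mathbb{Z}$. Scale $k$ is \emph{active at step $j \geq 1$} if
$k \geq -j$ and $\lambda_k \leq R_j$. An active scale stays active. Let
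$j_k$ be the first step at which $k$ is active, and let
$Z^k = (\z_{j_k}, \ldots, \z_m)/\sqrt{\lambda_k}$. The potential of
Figure~\ref{fig:alg} is zero for the empty sequence, and otherwise
\begin{equation}
\label{eq:Phi}
\Phi(Z) = \Big\|\sum_{t = 1}^m \z_t\Big\|^2
+ \frac{\eps}{4}\sum_{k \text{ active at step } m} \lambda_k W(Z^k).
\end{equation}

The algorithm may compute each of $\Phi(Z, \pm\x_t)$ with an additive
error of up to $\eps\|\x_t\|^2/2$. This takes polynomial time for
rational inputs. Indeed, at most $m + 1 + \log_2(R_m/R_1)$ scales are
active, and $W \leq e^{m/32}$, so polynomially many bits of each value
of $G$ suffice. By \eqref{eq:stat0}, a minimizer of $J_Z$ lies in the
convex set
\begin{equation*}
\|\v\| \leq 1 + \sum_t\|\z_t\|, \qquad
\Big(1 + \sum_t\|\z_t\|^2\Big)^{-1/2}\Id \preceq \bS \preceq 20\,\Id.
\end{equation*}
On this set, $J_Z$ has a Lipschitz constant of polynomial bit size. The
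ellipsoid method \citep{GLS88} thus approximates its minimum to within
$\delta$ in time polynomial in the input size and $\log(1/\delta)$.

\section{Separable case}

The classical analysis rests on the inequality
$\|\sum_{t \in I} y_t\x_t\|^2 \leq \Tr\K$ \citep[Lemma~1]{MR13}. Our
substitute says that the sum becomes much shorter once its terms are
suitably discounted. We will use the following facts, which are
immediate from the eigenvalues of $\K$:
\begin{equation}
\label{eq:facts}
\log\Big(1 + \frac{\Tr\K}{\lambda}\Big) \leq \Lambda(\lambda)
\leq N\log\Big(1 + \frac{\Tr\K}{N\lambda}\Big), \qquad
\Lambda(\lambda/2) \leq 2\Lambda(\lambda).
\end{equation}
In particular, \eqref{eq:d} holds. To avoid trivialities we assume
$M \geq 1$.

\begin{lemma}
\label{lem:key}
On any sequence of examples, the volumetric Perceptron satisfies
$\|\sum_{t \in I} y_t\x_t\|^2 \leq (1 + \eps)\Tr\K$. In addition, for
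every $\lambda > 0$ there is $\bbeta \in [0, 1]^I$ such that
$\w = \sum_{t \in I}(1 - \beta_t)y_t\x_t$ satisfies
\begin{equation}
\label{eq:key}
\|\bbeta\|^2 + \frac{\|\w\|^2}{\lambda} \leq c^2\Lambda(\lambda).
\end{equation}
\end{lemma}
\begin{proof}
Give the zero instances $\beta_t = 0$, and let
$Z = (\z_1, \ldots, \z_m)$ be the final stored sequence, which we may
assume non-empty. The active scales do not depend on the signs of the
vectors. By Lemma~\ref{lem:signs} and the parallelogram law, the average
of the two values $\Phi(\z_1, \ldots, \z_{j - 1}, \pm\z_j)$ is at most
\begin{equation*}
\Phi(\z_1, \ldots, \z_{j - 1}) + \|\z_j\|^2
+ \frac\eps4\sum_{k \colon j_k = j}\lambda_k.
\end{equation*}
A mistake appends the sign with the smaller computed value, so
$\Phi(\z_1, \ldots, \z_j)$ exceeds this average by at most
$\eps\|\z_j\|^2/2$. The $\lambda_k$ active at step $j$ sum to at most
$2R_j$. Summing over the steps gives
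\begin{equation}
\label{eq:inv}
\Phi(\z_1, \ldots, \z_j) \leq (1 + \eps)R_j \quad \text{for all } j \leq m.
\end{equation}
Since $R := R_m = \Tr\K$, the first statement follows.

Write $\Lambda = \Lambda(\lambda)$. If $\lambda \geq R$, take
$\bbeta = \0$. Then
$\|\w\|^2/\lambda \leq 2R/\lambda \leq 3\log(1 + R/\lambda) \leq 3\Lambda$.

Now let $\lambda < R$, so that
$\Lambda \geq \max\{\log 2, \log(R/\lambda)\}$. Choose $k$ with
$\lambda/2 < \lambda_k \leq \lambda$. Split $Z$ into a head, formed by
the vectors stored before step $j_k$, and a tail, formed by the others.
If $k$ never becomes active, the tail is empty. We choose $\bbeta$ on
each part, and call the left side of \eqref{eq:key}, restricted to that
part, its cost.

If $k \geq 0$, then $k$ is active at step $m$ and
$R_{j_k - 1} < \lambda_k$. By \eqref{eq:inv}, setting $\beta_t = 0$ on
the head costs at most $2 \leq 3\Lambda$. If $k < 0$, the head has at
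most $|k| - 1 \leq \log_2(R/\lambda)$ elements, and setting
$\beta_t = 1$ on it costs at most $3\Lambda$.

For a non-empty tail, \eqref{eq:inv} gives
$W(Z^k) \leq 8R/(\eps\lambda_k) \leq 16R/(\eps\lambda)$. By
Lemma~\ref{lem:cert} applied to $Z^k$, and since
$\lambda_k \leq \lambda$, the tail can be given a cost of at most
\begin{equation*}
\kappa\Lambda(\lambda_k) + 32\log W(Z^k)
\leq 800\Lambda + 32\Big(\Lambda + \log\frac{16}{\eps}\Big)
\leq \Big(960 + 32\log_2\frac1\eps\Big)\Lambda.
\end{equation*}
The vector $(\bbeta, \w/\sqrt\lambda)$ is the sum of its head and tail
parts. By the triangle inequality, its norm is at most
$\big(\sqrt3 + \sqrt{960 + 32\log_2(1/\eps)}\big)\sqrt\Lambda
\leq c\sqrt\Lambda$. \qed
\end{proof}

As a first illustration, the lemma recovers both the bound of
\citet{Novikoff62}, up to the factor $1 + \eps$, and the order of the
cutting-plane bounds. Whenever $\|\x_t\| \leq r$ for all $t$, we write
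\begin{equation}
\label{eq:b}
b = \min\big\{\sqrt{1 + \eps}\; r/\rho,\ c\sqrt{2d}\big\}.
\end{equation}

\begin{theorem}
Suppose that $\|\x_t\| \leq r$ and $y_t\u \cdot \x_t \geq \rho > 0$ for
all $t$, where $\|\u\| \leq 1$. Then the volumetric Perceptron makes at
most $b^2$ mistakes.
\end{theorem}
\begin{proof}
For any $\bbeta \in [0, 1]^I$ and the corresponding $\w$, the margin
condition gives
$M \leq \sum_{t \in I}\beta_t + \u \cdot \w/\rho
\leq \sqrt M\|\bbeta\| + \|\w\|/\rho$.
With $\bbeta = \0$, this is at most $\sqrt{(1 + \eps)M}\,r/\rho$. With
the vector of \eqref{eq:key} for $\lambda = \rho^2 M$, it is at most
$c\sqrt{2Md}$. \qed
\end{proof}

\section{Non-separable case}

We now allow arbitrary sequences. We bound the number of mistakes first
by the $L_1$-norm and then by the $L_2$-norm of the comparator's losses.
We then turn to randomized predictions and to lower bounds.

\subsection{$L_1$-norm mistake bounds}

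\begin{definition}[\citealp{MR13}]
For $\gamma > 0$, a function $\phi \colon \Rset \to [0, \infty)$ is
called \emph{$\gamma$-admissible} if it is convex and
$\gamma$-Lipschitz, and $\phi(0) > 0$.
\end{definition}

We write $\L_\phi(\u) = [\phi(y_t\u \cdot \x_t)]_{t \in I}$. For the
$\rho$-hinge loss $\phi(x) = (1 - x/\rho)_+$, which is
$(1/\rho)$-admissible, we denote this vector by $\L_\rho(\u)$.

\begin{theorem}
\label{th:l1}
Run the volumetric Perceptron with $\eps \in (0, 1]$ on any sequence of
examples. Let $\phi$ be any $\gamma$-admissible loss, let
$\|\u\| \leq 1$, and put
\begin{equation*}
\rho = \frac{\phi(0)}{\gamma}, \qquad
L = \frac{\|\L_\phi(\u)\|_1}{\phi(0)}, \qquad
Q = \sum_{t \in I}\min\Big\{1, \frac{(\u \cdot \x_t)^2}{\rho^2}\Big\}.
\end{equation*}
Then
\begin{equation}
\label{eq:main}
M \leq L + \min\Bigg\{\frac{\sqrt{(1 + \eps)\Tr\K}}{\rho},\
c\inf_{\lambda > 0}
\sqrt{\Big(Q + \frac{\lambda}{\rho^2}\Big)\Lambda(\lambda)}\Bigg\}.
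\end{equation}
In particular, \eqref{eq:intro} holds. If $\|\x_t\| \leq r$ for all $t$,
then, with $b$ as in \eqref{eq:b},
\begin{equation}
\label{eq:explicit}
M \leq L + b\sqrt L + b^2.
\end{equation}
\end{theorem}
\begin{proof}
We first pass to a hinge loss lying below $\phi$, as in \citet{BLSS12}.
Let $g \in [-\gamma, \gamma]$ be a subgradient of $\phi$ at zero, so that
$\phi(x) \geq (\phi(0) + gx)_+$. Put $\u' = -(g/\gamma)\u$ and
$\tau_t = y_t\u' \cdot \x_t/\rho$. Then
$L \geq \sum_{t \in I}(1 - \tau_t)_+$, that is,
$M - L \leq \sum_{t \in I}\min\{1, \tau_t\}$. For any
$\beta_t \in [0, 1]$,
\begin{equation*}
\min\{1, \tau_t\} \leq (1 - \beta_t)\tau_t + \beta_t\min\{1, |\tau_t|\}.
\end{equation*}
Sum over $I$, and use $\|\u'\| \leq 1$ and
$|\tau_t| \leq |\u \cdot \x_t|/\rho$. Two applications of the
Cauchy-Schwarz inequality give
\begin{equation*}
M - L \leq \frac{\|\w\|}{\rho} + \|\bbeta\|\sqrt Q
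\leq \sqrt{Q + \frac{\lambda}{\rho^2}}\,
\sqrt{\|\bbeta\|^2 + \frac{\|\w\|^2}{\lambda}}.
\end{equation*}
The first term of the minimum in \eqref{eq:main} follows from the first
inequality, with $\bbeta = \0$, and Lemma~\ref{lem:key}. The second
follows from \eqref{eq:key}.

Taking $\lambda = \rho^2 M$ and using $Q \leq M$ gives \eqref{eq:intro}.
If $\|\x_t\| \leq r$, then \eqref{eq:intro} and \eqref{eq:d} give
$M \leq L + b\sqrt M$. Hence $\sqrt M \leq \sqrt L + b$, and
substituting this back proves \eqref{eq:explicit}. \qed
\end{proof}

The Lipschitz condition served only to bound a subgradient at zero. The
theorem thus also covers the squared hinge and exponential losses on all
of $\Rset$, with $\gamma = |\phi'(0)|$.

\subsection{$L_2$-norm mistake bounds}

The Perceptron satisfies $M \leq (\|\L_\rho(\u)\|_2 + r/\rho)^2$
\citep{FS99,MR13}. Lemma~\ref{lem:key} improves this bound in the same
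way, and also gives a form with no cross term.

\begin{theorem}
For every $\rho > 0$ and $\|\u\| \leq 1$, the volumetric Perceptron
satisfies
\begin{equation*}
M \leq \|\L_\rho(\u)\|_2^2
+ \inf_{\lambda > 0}\Big\{\frac{\lambda}{\rho^2} + c^2\Lambda(\lambda)\Big\}.
\end{equation*}
If $\|\x_t\| \leq r$ for all $t$, it also satisfies
$M \leq (\|\L_\rho(\u)\|_2 + b)^2$.
\end{theorem}
\begin{proof}
Let $\tau_t = y_t\u \cdot \x_t/\rho$, and take $\bbeta$ and $\w$ from
\eqref{eq:key}. The inequality $x_+^2 \geq 2\alpha x - \alpha^2$ holds
for all $\alpha \geq 0$. With $\alpha = 1 - \beta_t$, it gives
$(1 - \tau_t)_+^2 \geq 1 - \beta_t^2 - 2(1 - \beta_t)\tau_t$. Therefore
\begin{equation*}
M - \|\L_\rho(\u)\|_2^2 \leq \|\bbeta\|^2 + \frac{2\|\w\|}{\rho}
\leq \|\bbeta\|^2 + \frac{\|\w\|^2}{\lambda} + \frac{\lambda}{\rho^2},
\end{equation*}
which proves the first statement. For the second, combine
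$M \leq \|\L_\rho(\u)\|_1 + b\sqrt M$ with
$\|\L_\rho(\u)\|_1 \leq \sqrt M\,\|\L_\rho(\u)\|_2$. \qed
\end{proof}

\subsection{Randomized predictions}

Suppose that an algorithm outputs a score $\pi_t \in [-1, 1]$, and let
$H = \sum_{t = 1}^T(1 - y_t\pi_t)$ be its own hinge loss. This is the
quantity studied by \citet{QRZ24}. Predicting $+1$ with probability
$(1 + \pi_t)/2$ results in $H/2$ mistakes in expectation. Our potential
gives a bound on $H$ that does not depend on $T$. Unlike the volumetric
Perceptron, the algorithm used here has parameters.

\begin{theorem}
\label{th:rand}
There is a universal constant $C$ with the following property. Given
$r, \rho > 0$ and $\eta \in (0, 1]$, there is a deterministic scoring
rule, using two evaluations of $G$ per round, such that
\begin{equation*}
H \leq (1 + 2\eta)\Big(L + \frac{Cd}{\eta}\Big), \qquad
L = \min_{\|\u\| \leq 1}\sum_{t = 1}^T
\Big(1 - \frac{y_t\u \cdot \x_t}{\rho}\Big)_+,
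\end{equation*}
for every sequence with $\|\x_t\| \leq r$.
\end{theorem}
\begin{proof}
Let $\theta = \eta - \eta^2/2$, $C_0 = 51200$ and
$\lambda = C_0 d\rho^2/\eta^2$. The rule stores a sequence $Z$, initially
empty. Given $\x_t$, let $\Delta_y = G(Z, y\x_t/\sqrt\lambda) - G(Z)$ and
$q = (\Delta_{-1} - \Delta_{+1})/2$. The score $\pi_t$ is $q/\theta$
clipped to $[-1, 1]$. The vector $y_t\x_t/\sqrt\lambda$ is appended to
$Z$ if $y_t\pi_t < 1$. The other rounds contribute nothing to $H$.

Write $\Delta_y = -yq + \delta$, where $\delta$ is the average of
$\Delta_{+1}$ and $\Delta_{-1}$. Lemma~\ref{lem:signs} says that
$\delta \geq 16\log\cosh(q/16)$. Since $|q| \geq \theta|\pi_t|$ and
$\log\cosh x \geq x^2/3$ on $[-1, 1]$, we get
$\delta \geq \theta^2\pi_t^2/48$. On a stored round,
$y_t q \leq \theta y_t\pi_t$, and so
\begin{equation*}
\Delta_{y_t} + \theta \geq \theta(1 - y_t\pi_t) + \theta^2\pi_t^2/48.
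\end{equation*}
Let $n$ be the number of stored rounds. Sum over them, using
$\pi_t^2 \geq \frac34 - (1 - y_t\pi_t)$ and $\theta \geq \eta/2$. For the
final $Z$, this gives
\begin{equation}
\label{eq:r1}
G(Z) + \theta n \geq \theta(1 - \theta/48)H + \eta^2 n/256.
\end{equation}

Now take $\bbeta$ from Lemma~\ref{lem:cert}, and let
$\w = \sum(1 - \beta_t)y_t\x_t$, the sum running over the stored rounds.
Since $x_+ \geq (1 - \beta_t)x$, we have
$n \leq L + \sum\beta_t + \|\w\|/\rho$. Therefore
\begin{equation*}
\eta n \leq \eta L + \frac{\eta^2 n}{2} + \frac{\eta^2\lambda}{2\rho^2}
+ \frac12\Big(\|\bbeta\|^2 + \frac{\|\w\|^2}{\lambda}\Big).
\end{equation*}
The log-determinant in Lemma~\ref{lem:cert} is at most
$N\log(1 + nr^2/(N\lambda)) \leq d + \eta^2 n/C_0$, because
$\log(1 + Ax) \leq (1 + A)\log(1 + x)$ for $A, x \geq 0$. Hence
\begin{equation}
\label{eq:r2}
G(Z) + \theta n \leq \eta L + (C_0/2 + 200)d + \eta^2 n/256.
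\end{equation}
The theorem follows from \eqref{eq:r1}, \eqref{eq:r2} and the inequality
$\theta(1 - \theta/48) \geq \eta/(1 + 2\eta)$. \qed
\end{proof}

\subsection{Lower bounds}

By a \emph{strategy} we mean a rule that selects $\x_t$ from
$y_1, \ldots, y_{t - 1}$, for a fixed number of rounds. The strategies
below admit a good comparator for \emph{every} label sequence. The
labels can therefore be chosen to make a deterministic algorithm err at
each round. The construction combines binary search with the orthogonal
adversary of on-line linear optimization \citep{ABRT08}.

\begin{lemma}
\label{lem:block}
Let $B, r > 0$ and $\theta = B^2r^2$. There are strategies with instances
in $\Rset^3$ of norm at most $r$ that have the following properties.
\begin{enumerate}
\item For any $m \geq 1$, a strategy of length $m$ such that every label
sequence admits $\|\u\| \leq B$ with
\begin{equation*}
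\sum_{t = 1}^m\min\{1, y_t\u \cdot \x_t\}
\geq \frac18\min\big\{m, \sqrt{m\log(1 + \theta)}\big\}.
\end{equation*}
\item If $\theta \geq 32$, a strategy of length at least
$\frac17\log(1 + \theta)$ such that every label sequence admits
$\|\u\| \leq B$ with $y_t\u \cdot \x_t \geq 1$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $g > 0$ and phase lengths $n_1, \ldots, n_p \geq 1$. Phase $j$ uses a
disc $D_j \subset \Rset^2$ with center $\q_j$ and radius
$r_j = 2B/4^j$, where $\q_1 = \0$. At each round $t$ of this phase,
choose a unit vector $\e_t \in \Rset^2$ orthogonal to the sum of the
vectors $y_s\e_s$ over the earlier rounds of the phase, and present
\begin{equation*}
\x_t = \frac{g}{r_j}\Big(-\frac{2\,\q_j \cdot \e_t}{B},\ \e_t\Big).
\end{equation*}
The sum $\v_j$ of $y_t\e_t$ over the whole phase has norm $\sqrt{n_j}$.
Let $\q_{j + 1} = \q_j + \frac34 r_j\v_j/\|\v_j\|$, so that
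$D_{j + 1} \subset D_j$. In particular $\|\q_j\| \leq B/2$, which gives
$\|\x_t\|^2 \leq 8g^2 16^{p - 1}/B^2$.

Let $\u = (B/2, \q_{p + 1})$, which has norm at most $B$. In phase $j$,
we have $\u \cdot \x_t = g(\q_{p + 1} - \q_j) \cdot \e_t/r_j$. Since
$\q_{p + 1} \in D_{j + 1}$,
\begin{equation*}
|\u \cdot \x_t| \leq g, \qquad
\sum_{t \text{ in phase } j} y_t\u \cdot \x_t \geq \frac g2\sqrt{n_j}.
\end{equation*}

For the first statement, take $g^2 = \theta/8$ and $p_0 = 1$ if
$\theta \leq 8$. Otherwise take $g = 1$ and
$p_0 = 1 + \lfloor\log_{16}(\theta/8)\rfloor$, so that
$1 + \theta \leq 144^{p_0}$. In both cases $g \leq 1$ and
$g^2p_0 \geq \frac18\log(1 + \theta)$. Split the $m$ rounds into
$p = \min\{p_0, m\}$ phases, each of length at least $m/(2p)$. Then
$\|\x_t\| \leq r$, and the sum in the statement is at least
$g\sqrt{mp/8}$. It remains to note that
$g^2p \geq \frac18\min\{m, \log(1 + \theta)\}$, since $p < p_0$ forces
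$g = 1$.

For the second statement, take $g = 2$, $n_j = 1$ and
$p = 1 + \lfloor\log_{16}(\theta/32)\rfloor$. Then $\|\x_t\| \leq r$ and
$1 + \theta \leq 528^p \leq e^{7p}$. \qed
\end{proof}

Running these strategies in orthogonal subspaces gives a converse to
\eqref{eq:intro} for any prescribed spectrum.

\begin{theorem}
\label{th:spectrum}
Let $M \geq 1$, $\rho > 0$ and
$\sigma_1 \geq \cdots \geq \sigma_M \geq 0$. For every deterministic
algorithm, there are $M$ examples in $\Rset^M$, all misclassified, and a
vector $\|\u\| \leq 1$, such that the $j$th largest eigenvalue of $\K$ is
at most $\sigma_j$ for all $j$, and
\begin{equation*}
M \geq \|\L_\rho(\u)\|_1 + \frac1{20}\min\Bigg\{M,\
\sqrt{M\sum_{j \geq 3}\log\Big(1 + \frac{\sigma_j}{\rho^2M}\Big)}\Bigg\}.
\end{equation*}
\end{theorem}
\begin{proof}
For $1 \leq i \leq M/3$, let $l_i = \log(1 + \sigma_{3i}/(\rho^2M))$, and
let $l = \sum_i l_i$. The sum in the statement is at most $3l$, and we may
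assume $l > 0$. For each $i$ with $l_i > 0$, run the first strategy of
Lemma~\ref{lem:block} on its own three coordinates, with
\begin{equation*}
m_i = \Big\lceil\frac{Ml_i}{2l}\Big\rceil, \qquad
B_i^2 = \frac{m_i}{\rho^2M}, \qquad r_i^2 = \frac{\sigma_{3i}}{m_i}.
\end{equation*}
This uses at most $M/2 + M/3$ rounds. Fill the others with zero
instances, and always give the label opposite to the prediction.

Block $i$ contributes at most three non-zero eigenvalues, each at most
$m_ir_i^2 = \sigma_{3i}$. This gives the condition on the spectrum. Let
$\u$ be $\rho$ times the concatenation of the block comparators, so that
$\|\u\|^2 \leq \sum_i m_i/M \leq 1$. Since
$\log(1 + B_i^2r_i^2) = l_i$,
\begin{equation*}
M - \|\L_\rho(\u)\|_1 \geq \frac18\sum_i\min\big\{m_i, \sqrt{m_il_i}\big\}
\geq \frac18\min\Big\{\frac M2, \sqrt{\frac{Ml}{2}}\Big\}.
\end{equation*}
The claim follows because $8\sqrt6 < 20$. \qed
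\end{proof}

We can now determine the minimax number of mistakes.

\begin{theorem}
\label{th:minimax}
Let $N \geq 3$ and $r \geq \rho > 0$, and let $L \geq 0$ be an integer.
Consider all finite sequences in the ball of radius $r$ of $\Rset^N$ on
which some $\|\u\| \leq 1$ has total $\rho$-hinge loss at most $L$. The
optimal worst-case number of mistakes on these sequences is
\begin{align*}
L + \Theta\big(\sqrt{Ld} + d\big) & \quad
\text{for deterministic algorithms,}\\
L/2 + \Theta\big(\sqrt{Ld} + d\big) & \quad
\text{in expectation, for randomized algorithms,}
\end{align*}
where the implied constants are universal.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:l1} with $\eps = 1$, and
from Theorem~\ref{th:rand} with $\eta = \sqrt{d/\max\{L, d\}}$.

For the lower bounds, it suffices to find a strategy of length
$n = L + \Omega(\sqrt{Ld} + d)$ for which every label sequence admits a
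comparator of loss at most $L$. A deterministic algorithm can then be
made to err $n$ times. Under uniformly random labels, any algorithm errs
$n/2$ times in expectation. Let $D = r/\rho$ and
$k = \lfloor N/3\rfloor \geq N/5$, so that $k\log(1 + D^2/k) \geq d/5$.

We first obtain $n \geq L + \max\{1, d/35\}$. If $D^2 \geq 32k$, run the
second strategy of Lemma~\ref{lem:block} in $k$ orthogonal blocks with
$B^2 = 1/(k\rho^2)$, and multiply the concatenated comparators by $\rho$.
This gives at least $d/35$ rounds with zero loss. Otherwise, present
$\min\{N, \lfloor D^2\rfloor\} \geq D^2/11 \geq d/11$ orthogonal vectors
of norm $r$, which are separable with margin $\rho$ for any labels. In
both cases, finish with $L$ zero instances.

This settles the case $L < d$. If $L \geq d$, we also obtain
$n = L + \lfloor\sqrt{Ld}/26\rfloor$. Let $k' = \min\{k, n\}$. Then
$k'\log(1 + D^2/k') \geq d/5$, because for $k' = n$ the left side is at
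least $\min\{n, D^2\}\log 2 \geq d\log 2$. Divide the $n$ rounds among
$k'$ orthogonal blocks, with at least $n/(2k')$ rounds each, and run the
first strategy with $B^2 = 1/(k'\rho^2)$. The resulting comparator has
loss at most
\begin{equation*}
n - \frac18\min\Big\{\frac n2, \sqrt{\frac{nd}{10}}\Big\}
\leq n - \frac{\sqrt{nd}}{26} \leq L.
\end{equation*}
The longer of the two strategies has the required length. \qed
\end{proof}

\subsection{Discussion}

Theorem~\ref{th:l1} retains \eqref{eq:mr} only up to a factor
$\sqrt{1 + \eps}$ in its second term. Some such factor is necessary for
any deterministic algorithm with a logarithmic dependence on the margin.

\begin{proposition}
\label{prop:eps}
Suppose that a deterministic algorithm on $\Rset^3$ satisfies
\eqref{eq:mr} for all sequences, comparators and hinge losses. Then, for
every $\rho \in (0, 1]$, it makes more than $1/(4\rho^2)$ mistakes on some
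sequence with $\|\x_t\| \leq \sqrt2$ that is separable with margin $\rho$.
\end{proposition}
\begin{proof}
A hinge loss with margin parameter at least $\max_t\|\x_t\|$ is affine on
the relevant range. For such a loss, \eqref{eq:mr} implies
$\|\sum_{t \in I}y_t\x_t\|^2 \leq \Tr\K$.

Let $n = \lfloor 1/(4\rho^2)\rfloor$ and $\delta_t = 3^{t - n}/4$. We
construct $n + 1$ mistakes with $y_t\x_t = (\rho, \e_t)$, where
$\e_t \in \Rset^2$ is a unit vector. The first is obtained by
contradicting the prediction, and reflecting the coordinates if needed.
Given $t \leq n$ such mistakes, put $\v_t = \sum_{s \leq t}\e_s$ and
$\w_t = (t\rho, \v_t)$. Choose $\e_{t + 1}$ with
$\v_t \cdot \e_{t + 1} = -t\rho^2 - \delta_t \in [-1/2, 0]$. This is
possible when $\|\v_t\| \geq 1$, and it ensures that
$\|\v_{t + 1}\| \geq \|\v_t\| \geq 1$.

Present $\x_{t + 1} = (\rho, \e_{t + 1})$, so that
$\w_t \cdot \x_{t + 1} = -\delta_t$. If the algorithm predicted $+1$, the
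label $-1$ would give
\begin{equation*}
\|\w_t - \x_{t + 1}\|^2 - \sum_{s \leq t + 1}\|\x_s\|^2
= 2\delta_t - 2\sum_{s = 1}^{t - 1}\delta_s > 0,
\end{equation*}
which is impossible. The algorithm therefore predicts $-1$, and we give
the label $+1$. \qed
\end{proof}

The closest earlier spectral bound is that of \citet{CCG05}. In our
notation, their algorithm, run with a parameter $\lambda$, satisfies
\begin{equation*}
M \leq \|\L_\rho(\u)\|_1 +
\sqrt{\Big(\sum_{t \in I}\frac{(\u \cdot \x_t)^2}{\rho^2}
+ \frac{\lambda}{\rho^2}\Big)\Lambda(\lambda)}.
\end{equation*}
At the price of the constant $c$, bound \eqref{eq:main} holds for all
$\lambda$ at once, and it truncates each term of the sum at one. Those
terms can be as large as $r^2/\rho^2$, so it is the truncation that makes
the dependence on the margin logarithmic. On the other hand, our algorithm
solves several convex programs per round, and is much slower than a
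rank-one update.

Compared with \citet{QRZ24}, Theorems~\ref{th:l1} and~\ref{th:rand}
replace $N\log(Tr/\rho)$ by the optimal quantity $d$, which stays bounded
as $T$ and $N$ grow. \citet{MSZ25} obtain a regret of order
$\sqrt{TN\log(1 + r/\rho)}$, and a first-order version of it, against a
different benchmark, the number of margin errors. Their algorithm is
randomized and enumerates a cover of exponential size. Our results do not
address that non-convex benchmark.

\section{Generalization bounds}

A standard on-line-to-batch argument \citep{Littlestone89,CCG04} carries
Theorem~\ref{th:l1} over to the stochastic setting. Let $h_t$ be the
classifier used by the volumetric Perceptron at round $t$, and let
$\mathcal{R}(h_t)$ be its probability of error on a fresh example. The
corollary bounds the risk of a classifier drawn uniformly from
$h_1, \ldots, h_T$.

\begin{corollary}
Let the examples be i.i.d.\ with $\|\x_t\| \leq r$, and fix
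$\eta, \delta > 0$. With probability at least $1 - \delta$, for all
admissible $\phi$ and all $\|\u\| \leq 1$, with $L$ and $b$ as in
Theorem~\ref{th:l1},
\begin{equation*}
\frac1T\sum_{t = 1}^T\mathcal{R}(h_t) \leq \frac{1 + \eta}{T}
\Big(L + b\sqrt L + b^2 + \frac1\eta\log\frac1\delta\Big).
\end{equation*}
\end{corollary}
\begin{proof}
Given the past, $\exp(-\eta 1_{t \in I})$ has expectation
$1 - (1 - e^{-\eta})\mathcal{R}(h_t)$, which is at most
$\exp(-\frac{\eta}{1 + \eta}\mathcal{R}(h_t))$. Hence
$\exp\big(\frac{\eta}{1 + \eta}\sum_t\mathcal{R}(h_t) - \eta M\big)$ has
expectation at most one. Apply Markov's inequality and then
\eqref{eq:explicit}. \qed
\end{proof}

\section{Kernel volumetric Perceptron algorithm}

By \eqref{eq:stat0}, the optimal $\v$ lies in the span of $Z$. The optimal
$\bS$ equals $\sqrt\kappa\,\Id$ on the orthogonal complement, where it
contributes nothing to $J_Z$. The program can therefore be solved in the
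span of $Z$, and $G$ and $\Phi$ depend only on inner products. The
algorithm thus runs with any positive definite kernel $K$, and
\eqref{eq:intro} and \eqref{eq:main} hold with
$\K = [K(x_s, x_t)]_{s, t \in I}$ and $\u$ in the unit ball of the feature
space.

For example, let $K(x, x') = \sum_{j \geq 1}\nu_j\psi_j(x)\psi_j(x')$,
where $|\psi_j| \leq 1$ and the $\nu_j \geq 0$ are summable. Hadamard's
inequality, applied to finite truncations of the feature map, gives
\begin{equation*}
\Lambda(\rho^2M) \leq d_K = \sum_{j \geq 1}\log(1 + \nu_j/\rho^2).
\end{equation*}
It follows that $M \leq L + c\sqrt{2Ld_K} + 2c^2d_K$ on every sequence. As
$\rho \to 0$, we have $d_K = O(\rho^{-2/p})$ if $\nu_j = j^{-p}$ with
$p > 1$, and $d_K = O(\log^2(1/\rho))$ if $\nu_j = e^{-j}$. In both cases,
the corresponding quantity in \eqref{eq:mr} is of order $\rho^{-2}$.

\end{document}
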